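\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\allowdisplaybreaks
\def\tr{{\rm tr}}
\def\vol{{\rm vol}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\RV{{\rm RV}}
\def\Nc{{\cal N}}
\def\Pc{{\cal P}}
\def\Gc{{\cal G}}
\def\Kc{{\cal K}}
\def\Ec{{\cal E}}
\def\Vc{{\cal V}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\al{\alpha}
\def\ep{\varepsilon}
\def\uh{{\widehat u}}
\def\Psih{{\widehat\Psi}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}
\title{Empirical Bayes Confidence Regions in a Multivariate Fay-Herriot Model with Unknown Distributions of Both Random Effects and Sampling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In small area estimation, confidence regions usually rely on normal sampling errors, although the samples are too small to justify this.
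We consider the multivariate Fay-Herriot model with $m$ areas and $k$ responses in which the distributions of the random effects and of the sampling errors are all unknown.
We assume independence, known and well-conditioned sampling covariance matrices, and bounds on moments up to order four.
For $k\le m^{1/6}$, at most $m^{1/2}$ regression coefficients and a nominal level of at least $92\%$, we construct randomized ellipsoids whose coverage probability, averaged over the areas, never falls below the nominal level.
If the model happens to be normal and well conditioned, the logarithm of their expected volume relative to the Bayes region is $O\{k^{3/2}/(k+\log m)\}$.
This order is minimax among valid regions of all shapes.
Hence normality can be dropped at no asymptotic cost in volume if and only if $k=o\{(\log m)^{2/3}\}$.
For fixed $k$ and identically distributed sampling errors, we also determine the smallest limiting volume at every pair of distributions.
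For a topologically generic pair, it equals the volume attainable when both distributions are known.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) writes a direct survey estimate as the sum of a regression term, a random effect and a sampling error with known variance.
It yields empirical Bayes confidence intervals which are much shorter than the direct ones (Morris, 1983).
Under normality, intervals with coverage error $o(m^{-1})$ for $m$ areas were obtained by Chatterjee, Lahiri and Li (2008), Diao et al.\ (2014) and Yoshimori and Lahiri (2014).
For $k$-variate data, Ito and Kubokawa (2018) obtained this accuracy by multiplying the chi-squared critical value of a Mahalanobis distance by $1+h$ with $h=O(m^{-1})$.
They also simulated the case where the random effects and the sampling errors are both non-normal, and found that the coverage remained satisfactory.
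This raises the question of whether such robustness can be guaranteed, and what it costs.

\medskip
Much is known about relaxing the assumption on the random effects.
Chen, Hirose and Lahiri (2024) allow a known non-normal family, Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022) use only moments, and Xie (2026) and Kim and Sen (2026) treat the distribution nonparametrically.
In these works the distribution of the sampling errors is specified, exactly or asymptotically.
Chen, Deb and Ignatiadis (2026) justify the normal approximation when the within-area sample sizes grow, which is not the situation of small areas.
An unknown error distribution can be identified from repeated measurements (Li and Vuong, 1998), or from independent blocks of error coordinates (Gassiat, Le Corff and Leh\'ericy, 2022).
Area-level data need not provide either, and then the two distributions are in general not identified.
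Chebyshev's inequality still applies, but it replaces $\chi^2_{k,1-\al}$ with $k/\al$.
For $k=2$ and $\al=0.05$, this multiplies the volume by $6.7$.

\medskip
In this paper, we leave the distributions at both levels unknown, and let the error distribution vary between areas.
We require the coverage probability averaged over the areas to be at least $1-\al$, and we allow randomization.
Under bounded fourth moments, well-conditioned covariance matrices, $\al\le0.08$, $k\le m^{1/6}$ and at most $m^{1/2}$ regression coefficients, we prove that the minimax expected volume over the normal models, relative to the Bayes region, satisfies
\begin{equation}
\log(\text{relative volume})\ \asymp\ {k^{3/2}\over k+\log m}.
\label{eqn:rate}
\end{equation}
This corresponds to a correction $h$ of order $\sqrt k/(k+\log m)$.
For fixed $k$, robustness at both levels is therefore free to the first order.
It is incompatible, however, with second-order efficiency.
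Regions of relative volume $1+O(m^{-1})$ undercover by at least a constant times $1/\log m$ under distributions which no diagnostic can distinguish from the normal model.
For fixed $k$ and identically distributed errors, we also find the smallest limiting volume when the true distributions are not normal.

\medskip
The reason why anything can be gained is the theorem of Cram\'er (1936): if a sum of independent vectors is normal, so are the summands.
Thus the residuals can certify the normality of two unobserved components at once.
Stability of this theorem at logarithmic rates goes back to Sapogov (1951), and we borrow his truncation argument; see Linnik and Ostrovskii (1977) and Bobkov, Chistyakov and G\"otze (2015).
Three further steps lead to (\ref{eqn:rate}).
A Laguerre expansion, combined with concentration on the sphere, gives the dependence on $k$.
Cauchy's formula handles error distributions each of which is observed only once.
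The least favorable distributions are obtained by stopping a Brownian motion on a sphere.
Our results concern attainable orders.
The constants are not optimized, and the regions are not proposed for use with moderate $m$ as they stand.

\medskip
Section \ref{sec:model} states the model and the criteria.
The confidence region is constructed in Section \ref{sec:cr}, and the lower bound is given in Section \ref{sec:lower}.
Section \ref{sec:general} treats non-normal true distributions.
All the proofs are in the Appendix.

\section{Multivariate Fay-Herriot Model without Normality}
\label{sec:model}

We observe $k$-variate direct estimates
\begin{equation}
y_i=\theta_i+\ep_i,\qquad \theta_i=X_i\beta+v_i,\qquad i=1,\ldots,m,
\label{eqn:model}
\end{equation}
where $m\ge2$ and $X_i$ is a known $k\times s$ matrix.
The vectors $v_i\sim G$ and $\ep_i\sim F_i$ are mutually independent.
The matrix $D_i=\Cov(\ep_i)$ is known, while $\beta$, $G$, $F_1,\ldots,F_m$ and $\Psi=\Cov(v_i)$ are unknown.
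We write
$$
u_i=v_i+\ep_i,\qquad L=\log m,\qquad \av{a_i}={1\over m}\sum_{i=1}^m a_i .
$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$, and $Z\sim\Nc_k(0,I)$.

\medskip
Fix $0<\al\le0.08$, $\kappa\ge2$ and $K\ge4\kappa^2$.
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\al,\kappa,K)$, and so is the threshold implicit in ``large $m$''.
We use two conditions on the design.

\medskip
(H1)\ $2\kappa^{-1}I\le D_i\le\kappa I$ for all $i$.

\smallskip
(H2)\ $X=(X_1^\top,\ldots,X_m^\top)^\top$ has full rank $s\le m^{1/2}$, and $k\le m^{1/6}$.

\medskip
Let $\Gc$ be the set of distributions of vectors $x\in\RR^k$ with $E[x]=0$, $\Cov(x)\le\kappa I$ and $E[(e^\top x)^4]\le K$ for all unit vectors $e$.
Let $\Pc$ be the set of $P=(\beta,G,F_1,\ldots,F_m)$ with $G,F_i\in\Gc$ and $\Cov(\ep_i)=D_i$.
A family $CR=(CR_1,\ldots,CR_m)$ of measurable, possibly randomized regions is called {\it honest} if
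\begin{equation}
\av{P(\theta_i\in CR_i)}\ge1-\al\quad\text{for all }P\in\Pc .
\label{eqn:honest}
\end{equation}
The probability is over both $\theta_i$ and the data.
We average over the areas, as in Armstrong et al.\ (2022), because each $F_i$ enters only one observation.

\medskip
Let $\Omega=\{\Psi:\kappa^{-1}I\le\Psi\le\kappa I\}$.
For $\Psi\in\Omega$, define
$$
\Sigma_i=\Psi+D_i,\quad H_i=(\Psi^{-1}+D_i^{-1})^{-1},\quad A_i=H_i^{1/2}D_i^{-1},\quad B_i=H_i^{1/2}\Psi^{-1}.
$$
Then
\begin{equation}
A_iD_iA_i^\top+B_i\Psi B_i^\top=I,\qquad A_i^\top A_i=D_i^{-1}-\Sigma_i^{-1},\qquad B_i^\top B_i=\Psi^{-1}-\Sigma_i^{-1},
\label{eqn:AB}
\end{equation}
so that $\Vert A_i\Vert,\Vert B_i\Vert\le\sqrt\kappa$.
Let $\Pc_N$ consist of the normal members of $\Pc$ with $\Psi\in\Omega$.
For $P\in\Pc_N$, the Bayes region is
$$
CR_i^B=\{\theta:|H_i^{-1/2}(\theta-X_i\beta-H_iD_i^{-1}u_i)|\le r_\al\},\qquad r_\al^2=\chi^2_{k,1-\al}.
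$$
We measure the size of $CR$ by the relative volume
$$
\RV(CR,P)=\av{E_P[\vol(CR_i)]/\vol(CR_i^B)}.
$$

\medskip
Let $\widehat\beta$ be the ordinary least squares estimator, $\uh_i=y_i-X_i\widehat\beta$ and $\Psih_0=\av{\uh_i\uh_i^\top-D_i}$.
Let $\Psih$ be the Frobenius projection of $\Psih_0$ on $\Omega$, which is obtained by clipping the eigenvalues.
Hats on $H_i$, $A_i$ and $B_i$ mean evaluation at $\Psih$.
The empirical Bayes estimator and its standardized error are
\begin{equation}
\widehat\theta_i=X_i\widehat\beta+\widehat H_iD_i^{-1}\uh_i,\qquad
\widehat W_i=\widehat H_i^{-1/2}(\widehat\theta_i-\theta_i)=\widehat A_i\ep_i-\widehat B_iv_i+\widehat B_i(u_i-\uh_i).
\label{eqn:What}
\end{equation}
For general $P\in\Pc$, let $\Psi^*$ be the projection of $\Psi$ on $\Omega$, so that $\Psi^*\ge\Psi$.
From now on $\Sigma_i$, $H_i$, $A_i$ and $B_i$ are evaluated at $\Psi^*$, and
$$
W_i=A_i\ep_i-B_iv_i .
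$$

We record some facts on the density $f_k$ of $\chi_k^2$.
The restriction on $\al$ comes from part (1).

\begin{lem}
\label{lem:chi}
{\rm (1)}\ $k+2<r_\al^2\le\min\{k/\al,\ k+(2k/\al)^{1/2}\}$.

{\rm (2)}\ $f_k\le C/\sqrt k$ on $[1,\infty)$, and $(x-k-2)f_k(x)\ge c$ for $r_\al^2\le x\le r_\al^2+\sqrt k$.

{\rm (3)}\ The density of $|Z|$ is at least $c$ on $[r_\al,r_\al+1]$, and its derivative is bounded in modulus by $C$ on $[1,\infty)$.
\end{lem}

\section{Confidence Region with Guaranteed Coverage Probability}
\label{sec:cr}

We consider regions of the form
\begin{equation}
\widehat{CR}_i=\{\theta:(\theta-\widehat\theta_i)^\top\widehat H_i^{-1}(\theta-\widehat\theta_i)\le\widehat r^{\,2}\}.
\label{eqn:CR}
\end{equation}
The radius is determined by two statistics of the residuals.
The first measures the fluctuation of quadratic forms.
Let
$$
V=\av{\,\big||A_iu_i|^2-\tr(A_i\Sigma_iA_i^\top)\big|+\big||B_iu_i|^2-\tr(B_i\Sigma_iB_i^\top)\big|\,},\qquad V_P=E_P[V],
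$$
and let $\widehat V$ be $V$ with $(u_i,\Psi^*)$ replaced by $(\uh_i,\Psih)$.

\begin{lem}
\label{lem:shell}
Assume {\rm (H1)}. For $P\in\Pc$ and $q_P=\min\{2k/\al,\ k+(2V_P+\sqrt k)/\al\}$, we have $\av{P(|W_i|^2>q_P)}\le\al/2$.
\end{lem}

The second statistic measures the departure of the residuals from normality.
For a small constant $c_0\le1$, put
$$
\delta=m^{-1/10},\quad \rho=5\sqrt{\kappa L},\quad T=c_0\sqrt L,\quad t=T/(6\sqrt\kappa),
$$
and let $I_\rho(u)=\min\{1,(2-|u|/\rho)_+\}$.
For $z\in\CC^k$, define
$$
d_i(z)=I_\rho(u_i)e^{z^\top u_i}-e^{z^\top\Sigma_iz/2},\qquad x_i(z)=(A_i^\top z,B_i^\top z)\in\CC^{2k},
$$
and
\begin{equation}
\Delta=\int\Big|\av{e^{-z^\top\Sigma_iz/2}d_i(z)}\Big|\,dz
+\iiint\Big|\Big\langle{d_i(wA_i^\top\omega)\over\{1-2\zeta^*x_i(w\omega)/T\}^{2k}}\Big\rangle\Big|\,d\zeta\,d\omega\,dw .
\label{eqn:Delta}
\end{equation}
Here $\zeta^*$ is the conjugate transpose, and the integrals are with respect to the uniform probability measures on
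$$
\{z\in\CC^k:|z|=2T\},\quad\{\zeta\in\CC^{2k}:|\zeta|=1\},\quad\{\omega\in\RR^k:|\omega|=1\},\quad\{w\in\CC:|w|=t\}.
$$
Since $|x_i(w\omega)|\le\sqrt{2\kappa}\,t\le T/4$, the denominator has modulus at least $4^{-k}$.
The first term of $\Delta$ will control $G$, and the second will control the $F_i$'s on average.

\medskip
Let $\widehat\Delta$ be $\Vert\Psih_0-\Psih\Vert_F$ plus the value of $\Delta$ at $(\uh_i,\Psih)$.
Let $\Delta_P$ be $\Vert\Psi-\Psi^*\Vert_F$ plus the value of $\Delta$ with $d_i$ replaced by $E_P[d_i]$.
The next proposition is the key to the construction.

\begin{prp}
\label{prp:stab}
Assume {\rm (H1)}. If $c_0$ is small enough, there are constants $0<c_1\le c_0^2$, $c_2>0$ and $C$ with the following property.
Suppose that $m$ is large, $k\le c_1L$, $P\in\Pc$ and $\Delta_P\le2\delta$, and put $\tau=c_2\sqrt L$.
Then every smooth even function $f$ with $\sup|f^{(j)}|\le\tau^j$ for all $j\ge0$ satisfies
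$$
\Big|\av{E[f(|W_i|)]}-E[f(|Z|)]\Big|\le Ck/L .
$$
\end{prp}

The errors of estimation are of a smaller order.

\begin{lem}
\label{lem:est}
Assume {\rm (H1)} and {\rm (H2)}, and let $m$ be large.
For each $P\in\Pc$, there is an event $\Ec$ such that the following hold.

{\rm (1)}\ $P(\Ec^c)\le C\delta$. If $P\in\Pc_N$, then $P(\Ec^c)\le C\exp(-m^{1/4})$.

{\rm (2)}\ On $\Ec$, $\Vert\Psih-\Psi^*\Vert_F\le Cm^{-1/5}$ and $|\widehat V-V_P|\le1$.

{\rm (3)}\ $\av{P(|\widehat W_i-W_i|>1/L)}\le C\delta$.

{\rm (4)}\ If $c_0$ is small enough and $k\le T^2$, then $P(|\widehat\Delta-\Delta_P|>\delta/2)\le C\delta$.
\end{lem}

Let $J$ be independent of the model, with density proportional to $\{\sin(\tau x/4)/x\}^4$.
Then $E[J^2]=12/\tau^2$.
Put $J^\circ=J\,1\{|J|\le k^{-1/2}/2\}$.
For a constant $C_1$, define
\begin{align*}
\widehat r_1&=r_\al+(C_1k+1)/L+J^\circ,\\
\widehat r_2&=2+\big[\min\{2k/\al,\ k+(2\widehat V+3\sqrt k)/\al\}\big]^{1/2}.
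\end{align*}
We take $\widehat r=\widehat r_1$ if $k\le c_1L$ and $\widehat\Delta\le\delta$, and $\widehat r=\widehat r_2$ otherwise.
For $m$ below a constant $m_0$, we replace (\ref{eqn:CR}) with the direct region $\{\theta:(\theta-y_i)^\top D_i^{-1}(\theta-y_i)\le k/\al\}$.

\begin{thm}
\label{thm:upper}
The constants $c_0,c_1,c_2,C_1,m_0$ can be chosen, depending only on $(\al,\kappa,K)$, so that the following hold under {\rm (H1)} and {\rm (H2)}.

{\rm (1)}\ $\widehat{CR}$ is honest for every $m$.

{\rm (2)}\ For every $P\in\Pc_N$,
$$
\log\RV(\widehat{CR},P)\le C{k^{3/2}\over k+\log m}.
$$

{\rm (3)}\ Suppose that $m\ge m_0$, that $P\in\Pc$ has $\Psi\in\Omega$, and that $\Var(|\Xi v_i|^2)$ and $\Var(|\Xi\ep_i|^2)$ are at most $K'k$ for all $i$ and all $\Vert\Xi\Vert\le1$.
Then $P(\widehat r\le r_\al+C')\ge1-C\delta$, where $C'$ depends only on $(\al,\kappa,K,K')$.
\end{thm}

Part (3) covers linear transforms of vectors with independent coordinates and bounded kurtosis, such as normalized chi-squared variables.
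For these distributions too, the radius is at most $1+O(k^{-1/2})$ times the normal-theory radius with high probability.

\section{Lower Bound and Minimax Order of the Volume}
\label{sec:lower}

We now construct two independent non-normal vectors whose sum is almost exactly normal.
Let $\mathbb B$ be a standard Brownian motion in $\RR^n$, and let $\sigma$ be its exit time from the ball of radius $\sqrt n$.
By rotation invariance, $\mathbb B(\sigma)$ is uniform on the sphere and independent of $\sigma$.
Hence the position at a fixed later time is the sum of a uniform vector and an independent scale mixture of normal vectors, except on the event that the exit has not yet occurred.

\medskip
Let $U$ consist of the first $k$ coordinates of $\mathbb B(\sigma)$.
With $Z$ independent of $\mathbb B$, put
$$
\sigma^\circ=\min(\sigma,2),\qquad \bar\sigma=E[\sigma^\circ],\qquad S=1+(\bar\sigma-\sigma^\circ)/2,\qquad Y=\sqrt S\,Z .
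$$
Then $U$ and $Y$ are independent, with mean zero and covariance matrix $I$.
For a symmetric matrix $\Xi$, let $g(\Xi)=(\tr\,\Xi)^2+2\tr(\Xi^2)$.

\begin{lem}
\label{lem:BM}
If $\eta=k/n$ is below a small absolute constant, the following hold.

{\rm (1)}\ The total variation distance between $U+\sqrt2\,Y$ and $\Nc_k(0,3I)$ is at most $Ce^{-cn}$.

{\rm (2)}\ $\Var(\sigma^\circ)=2/(n+2)+O(e^{-cn})$, and
$$
\Var(U^\top\Xi U)=2\tr(\Xi^2)-{2g(\Xi)\over n+2},\qquad
\Var(Y^\top\Xi Y)=2\tr(\Xi^2)+{\Var(\sigma^\circ)\over4}g(\Xi).
$$

{\rm (3)}\ Let $\lambda_U$ and $\lambda_Y$ be the densities of $U$ and $Y$ with respect to $\Nc_k(0,I)$.
In $L^2(\Nc_k(0,I))$, each is within $C\eta$ of $1$, and within $C\eta^{3/2}$ of a polynomial of degree at most four.
\end{lem}

We put $U$ into one level of the model and $Y$ into the other.
Their fourth cumulants cancel in the data, but not in the prediction error.

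\begin{thm}
\label{thm:lower}
Assume {\rm (H1)}, and let $k\ge1$ and $m\ge2$ be arbitrary.
Let $P_0\in\Pc_N$ satisfy either $2\Psi\le D_i$ for all $i$, or $2D_i\le\Psi$ for all $i$.
There is $P_1\in\Pc$, with the same $\beta$ and $\Psi$, such that the following hold.

{\rm (1)}\ The distributions of $(y_1,\ldots,y_m)$ under $P_0$ and $P_1$ are within $1/m$ in total variation.

{\rm (2)}\ Every family $CR$ with $\log\RV(CR,P_0)\le ck^{3/2}/(k+\log m)$ satisfies
$$
\av{P_1(\theta_i\in CR_i)}\le1-\al-c\,{k\over k+\log m}.
$$
\end{thm}

The theorem applies to regions of any shape, even if $\beta$ and $\Psi$ are known.
Since $\Psi=\kappa^{-1}I$ satisfies its hypothesis for every design, we obtain (\ref{eqn:rate}).

\begin{cor}
\label{cor:minimax}
For every design satisfying {\rm (H1)} and {\rm (H2)},
$$
c\,{k^{3/2}\over k+\log m}\le\log\Big\{\inf_{CR\ {\rm honest}}\ \sup_{P\in\Pc_N}\RV(CR,P)\Big\}\le C{k^{3/2}\over k+\log m}.
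$$
In particular, the minimax relative volume tends to one if and only if $k=o\{(\log m)^{2/3}\}$.
\end{cor}

\section{Smallest Volume under Non-normal Distributions}
\label{sec:general}

In this section, $k$ is fixed and $D_i=D$ for all $i$, where $D$ does not depend on $m$.
Honesty is still required over all of $\Pc$, while the volume is evaluated at $F_1=\cdots=F_m=F$.
Let
$$
\Kc=\{(G,F)\in\Gc^2:F\text{ has covariance matrix }D\},\qquad \Kc(\mu)=\{(G,F)\in\Kc:G*F=\mu\}.
$$
By the bound on fourth moments, these sets are compact in the weak topology.
The members of $\Kc(\mu)$ cannot be distinguished from data.

\medskip
A {\it rule} is a measurable function $\phi:\RR^{2k}\to[0,1]$, where $\phi(v,u)$ is the probability of including $X_i\beta+v$ in the region when $u_i=u$.
Its coverage probability and expected volume are
$$
{\rm cp}(\phi;G,F)=E[\phi(v,v+\ep)],\qquad \vol_\mu(\phi)=\iint\phi(v,u)\,dv\,\mu(du),
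$$
for independent $v\sim G$ and $\ep\sim F$.
Define
$$
\Vc(\mu)=\inf\{\vol_\mu(\phi):{\rm cp}(\phi;G,F)\ge1-\al\text{ for all }(G,F)\in\Kc(\mu)\}.
$$
This is finite by Chebyshev's inequality.
When $\Kc(\mu)$ has a single member, $\Vc(\mu)$ is the smallest volume available to a statistician who knows $\beta$, $G$ and $F$.

\begin{thm}
\label{thm:general}
Assume {\rm (H1)} and {\rm (H2)}, with $k$ fixed and $D_i=D$.

{\rm (1)}\ For every $m$, $\beta$ and $(G,F)\in\Kc$, every honest family satisfies $\av{E[\vol(CR_i)]}\ge\Vc(G*F)$.

{\rm (2)}\ There is a procedure, honest for every $m$, such that $\av{E[\vol(CR_i)]}\to\Vc(G*F)$ as $m\to\infty$ for every $(G,F)\in\Kc$.

{\rm (3)}\ The pairs for which $\Kc(G*F)$ has a single member form a dense $G_\delta$ subset of $\Kc$, which contains all the normal pairs.
\end{thm}

The procedure in (2) differs from (\ref{eqn:CR}), and no rate is claimed for it.
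It calibrates over a confidence set for the nuisance parameter, as in Berger and Boos (1994) and Ignatiadis and Wager (2022).
Part (3) is in the spirit of the theorem of Parthasarathy, Ranga Rao and Varadhan (1962) that indecomposable distributions are generic.

\section{Appendix: proofs}

We use two classical facts.
If $\varphi$ is holomorphic near the closed ball of radius $r$ in $\CC^d$, then
\begin{equation}
\varphi(x)=\int\varphi(r\zeta)(1-\zeta^*x/r)^{-d}\,d\zeta,\qquad|x|<r,
\label{eqn:Cauchy}
\end{equation}
where $\zeta$ is uniform on the unit sphere (Rudin, 1980, Section 3.2).
If $\varphi$ is real and $a$-Lipschitz on the unit sphere of $\RR^k$, and $\omega$ is uniform on it, then
\begin{equation}
\log E[e^{\varphi(\omega)}]\le E[\varphi(\omega)]+Ca^2/k
\label{eqn:Levy}
\end{equation}
by L\'evy's concentration inequality (Ledoux, 2001).

\medskip
Let $\ell_0,\ell_1,\ldots$ be the orthonormal polynomials of $\chi_k^2$ with positive leading coefficients, and let $(a)_n=a(a+1)\cdots(a+n-1)$.
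The generating function of the Laguerre polynomials gives, for $x\in\RR^k$,
\begin{equation}
e^{-w^2/2}\int e^{w\omega^\top x}d\omega=\sum_{n\ge0}{\ell_n(|x|^2)\over\gamma_n}w^{2n},\qquad
\gamma_n=2^n\{n!\,(k/2)_n\}^{1/2}\le\{4n(k+n)\}^{n/2}.
\label{eqn:Lag}
\end{equation}

When $1\le k\le T^2$, we write $\Lambda$ for any factor $\exp(C\rho T)$ in which $C$ does not depend on $c_0$.
Such factors absorb $e^{CT^2}$, $C^k$ and fixed powers of $\rho$.
Only finitely many occur, and $\rho T=5\sqrt\kappa\,c_0L$.
We fix $c_0$ so small that all of them are at most $m^{1/100}$.

\subsection{Proof of Lemma \ref{lem:chi}}

Since $f_{k+2}$ decreases on $[k,\infty)$,
$$
P(\chi^2_{k+2}>k+4)-P(\chi_k^2>k+2)=2f_{k+2}(k+2)-\int_{k+2}^{k+4}f_{k+2}(x)dx\ge0 .
$$
Also $P(\chi_1^2>3)>0.08$ and $P(\chi_2^2>4)>0.08$.
Hence $r_\al^2>k+2$.
The upper bounds in (1) are Markov's and Chebyshev's inequalities.

\medskip
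The bounds on the densities in (2) and (3) hold for each $k$.
They are uniform in $k$ by Stirling's formula, because $(r_\al^2-k)/\sqrt{2k}$ tends to a positive normal quantile.
Finally, put $b=r-\sqrt{k-1}$.
The density of $|Z|$ at $r$ is at most $Ce^{-b^2/2}$, and its logarithmic derivative $(k-1)/r-r$ has modulus at most $|b|(2+|b|)$ for $r\ge1$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:shell}}

We omit the index $i$ except in averages.
By independence,
$$
E\big[\,|Au|^2-E|Au|^2\ \big|\ \ep\,\big]=|A\ep|^2-E|A\ep|^2 .
$$
Jensen's inequality gives
$$
E\big||A\ep|^2-E|A\ep|^2\big|\le E\big||Au|^2-E|Au|^2\big|\le2E\big||Au|^2-\tr(A\Sigma A^\top)\big|,
$$
and the same holds with $(B,v)$ in place of $(A,\ep)$.
Put $\Xi=ADA^\top$.
By (\ref{eqn:AB}) and $\Psi\le\Psi^*$, we have $E|W|^2\le k$ and $E[(2\ep^\top A^\top Bv)^2]\le4\tr\{\Xi(I-\Xi)\}\le k$.
The positive part of a centered variable has half of its absolute mean, so that
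$$
\av{E[(|W_i|^2-k)_+]}\le(2V_P+\sqrt k)/2 .
$$
Markov's inequality, applied to $|W_i|^2$ and to $(|W_i|^2-k)_+$, proves the lemma.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prp:stab}}

We first prepare a lemma on spherical means.

\begin{lem}
\label{lem:sphere}
Let $R=\sum_{j\ge3}R^{(j)}$, where $R^{(j)}$ is a homogeneous polynomial of degree $j$ on $\CC^k$ with $|R^{(j)}(z)|\le C_0t^2(|z|/6t)^j$.
Write $h(w)=\int e^{R(w\omega)}d\omega=1+\sum_{n\ge1}h_nw^{2n}$.
There are $c_*\in(0,1/4]$ and $C$, depending only on $C_0$, such that for $k,N\le c_*t^2$,
$$
\sum_{n=1}^N\gamma_n|h_n|\le Ck/t^2 .
$$
\end{lem}

{\bf Proof}.\ \
We have $h_1=0$ and $h_2=\int R^{(4)}(\omega)d\omega$, so that $\gamma_2|h_2|\le Ck/t^2$.

For $|z|\le3t$, we have $|R(z)|\le C|z|^3/t$.
Let $|w|\le t$.
By Cauchy's estimate for the gradient, $\omega\mapsto R(w\omega)$ is Lipschitz with constant $C|w|^3/t$.
Its mean has modulus at most $C|w|^4/t^2$, since the odd terms integrate to zero.
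Applying (\ref{eqn:Levy}) to its real part, we get
$$
\log|h(w)|\le C\min\Big\{{|w|^3\over t},\ {|w|^4\over t^2}+{|w|^6\over kt^2}\Big\}.
$$
For $3\le n\le N$, take $|w|^2=n^{1/2}(k+n)^{1/6}t^{2/3}\le t^2$.
If $n\ge k$, the first entry of the minimum is $n^{3/4}(k+n)^{1/4}\le2n$.
If $n<k$, the second is $n\{(k+n)/t^2\}^{1/3}+n^{3/2}(k+n)^{1/2}/k\le3n$.
Hence
$$
\gamma_n|h_n|\le\gamma_ne^{Cn}|w|^{-2n}\le\{C'(k+n)/t^2\}^{n/3}
$$
for a constant $C'$ depending only on $C_0$.
If $2c_*C'\le1/8$, the right side is at most $C'(k+n)t^{-2}2^{3-n}$.
Summing over $n$ proves the lemma.
\hfill$\Box$

\bigskip
We now prove the proposition in four steps.

\medskip
{\it Step 1: truncation.}\ \
The function $\varphi(z)=\av{e^{-z^\top\Sigma_iz/2}E[d_i(z)]}$ is entire.
By (\ref{eqn:Cauchy}) with $r=2T$,
\begin{equation}
|\varphi(z)|\le2^k\Delta_P\le\Lambda\delta,\qquad|z|\le T.
\label{eqn:phi}
\end{equation}
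Put $p_i=1-E[I_\rho(u_i)]$.
Taking $z=0$ gives $\av{p_i}\le\Lambda\delta$.
Since $E|\ep_i|^2\le\kappa k\le\rho^2/2$,
$$
p_i\ge P(|u_i|\ge2\rho)\ge P(|v_i|>3\rho)P(|\ep_i|\le\rho)\ge P(|v_i|>3\rho)/2 .
$$
In the same way, $P(|\ep_i|>3\rho)\le2p_i$.

Let $v_i'=v_i1\{|v_i|\le3\rho\}$ and $\ep_i'=\ep_i1\{|\ep_i|\le3\rho\}$.
Let $M$ and $M_i$ be their moment generating functions; $M$ does not depend on $i$.
Considering separately the events on which truncation does and does not occur, we obtain
\begin{equation}
M(z)M_i(z)=e^{z^\top\Sigma_iz/2}+E[d_i(z)]+O(\Lambda p_i),\qquad|z|\le T.
\label{eqn:prod}
\end{equation}
The Cauchy-Schwarz inequality, the moment bounds and $\Vert\Psi-\Psi^*\Vert\le2\delta$ give
\begin{equation}
|E[v_1']|+\av{|E[\ep_i']|}+\Vert\Cov(v_1')-\Psi^*\Vert\le\Lambda\delta^{1/2}.
\label{eqn:mom}
\end{equation}

\medskip
{\it Step 2: cumulants of the random effect.}\ \
From (\ref{eqn:phi}) and (\ref{eqn:prod}),
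$$
M(z)\av{e^{-z^\top\Sigma_iz/2}M_i(z)}=1+O(\Lambda\delta),\qquad|z|\le T.
$$
Thus $M$ has no zero in this ball.
For real $z$, the second factor is at least $\exp(-\kappa T^2-1)$ by Jensen's inequality and (\ref{eqn:mom}).
Therefore $|M(z)|\le M({\rm Re}\,z)\le2\exp(\kappa T^2+1)$ on the ball.

We apply the Borel-Carath\'eodory inequality to $\log M$ on each complex line through the origin.
It shows that the homogeneous term of degree $j$ in $\log M$ has modulus at most $CT^2(|z|/T)^j$, where $C$ depends only on $\kappa$.
Let $R$ be the sum of the terms of degree at least three.
By (\ref{eqn:mom}), for $|z|\le T/2$,
\begin{equation}
\log M(z)=z^\top\Psi^*z/2+R(z)+O(\Lambda\delta^{1/2}),\qquad|\log M(z)|\le CT^2 .
\label{eqn:logM}
\end{equation}
Since $T=6\sqrt\kappa\,t$, the functions
$$
R_i(z)=R(-B_i^\top z)-R(A_i^\top z)
$$
satisfy the hypothesis of Lemma \ref{lem:sphere}, with $C_0$ depending only on $\kappa$.
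Put $N=\lfloor c_*t^2\rfloor$, and choose $c_1$ so that $k\le c_1L$ implies $k\le N$ for large $m$.

\medskip
{\it Step 3: Laguerre coefficients of the prediction error.}\ \
Let $W_i'=A_i\ep_i'-B_iv_i'$ and $\Gamma(a,b)=M(-b)/M(a)$.
The function $\Gamma$ is holomorphic in the ball of radius $T$ in $\CC^{2k}$, and is bounded by $\Lambda$ on the ball of radius $T/2$.
For $z=w\omega$ with $|w|=t$, write $x_i(z)=(a_i,b_i)$.
By (\ref{eqn:prod}),
$$
E[e^{z^\top W_i'}]=M_i(a_i)M(-b_i)=\Gamma(a_i,b_i)\big\{e^{a_i^\top\Sigma_ia_i/2}+E[d_i(a_i)]\big\}+O(\Lambda p_i).
$$
From (\ref{eqn:AB}), $a_i^\top D_ia_i+b_i^\top\Psi^*b_i=w^2$.
Hence (\ref{eqn:logM}) gives
$$
\Gamma(a_i,b_i)e^{a_i^\top\Sigma_ia_i/2}=e^{w^2/2+R_i(z)}+O(\Lambda\delta^{1/2}).
$$
For the other term, (\ref{eqn:Cauchy}) with $r=T/2$ gives
$$
\av{\Gamma(a_i,b_i)E[d_i(a_i)]}=\int\Gamma(T\zeta/2)\Big\langle{E[d_i(a_i)]\over\{1-2\zeta^*x_i(z)/T\}^{2k}}\Big\rangle d\zeta .
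$$
By (\ref{eqn:Delta}), the mean of its modulus over $(w,\omega)$ is at most $\Lambda\Delta_P$.
Consequently,
$$
\iint\Big|\av{e^{-w^2/2}E[e^{w\omega^\top W_i'}]-e^{R_i(w\omega)}}\Big|\,d\omega\,dw\le\Lambda\delta^{1/2}.
$$
Move the integral over $\omega$ inside the modulus, and extract the coefficient of $w^{2n}$ on the circle $|w|=t$.
By (\ref{eqn:Lag}),
$$
\av{E[\ell_n(|W_i'|^2)]}=\gamma_n\av{h_{in}}+O(\gamma_nt^{-2n}\Lambda\delta^{1/2}),
$$
where $h_{in}$ is the coefficient in Lemma \ref{lem:sphere} for $R_i$.
For $n\le N$, we have $\gamma_n\le(8N^2)^{n/2}\le t^{2n}$.
Thus Lemma \ref{lem:sphere} yields
\begin{equation}
\sum_{n=1}^N\Big|\av{E[\ell_n(|W_i'|^2)]}\Big|\le Ck/t^2+\Lambda\delta^{1/2}\le Ck/L .
\label{eqn:coef}
\end{equation}

\medskip
{\it Step 4: polynomial approximation.}\ \
Let $\widetilde f$ be the Taylor polynomial of $f$ at zero of order $2N-1$.
It is a polynomial in $r^2$, and
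$$
|f(r)-\widetilde f(r)|\le(\tau r)^{2N}/(2N)!\le(e\tau r/2N)^{2N}.
$$
Both $|W_i'|$ and $(E|Z|^{4N})^{1/4N}\le(k+4N)^{1/2}$ are at most $6\sqrt\kappa\rho$.
Since $N$ is of order $L$, we can choose $c_2$ so that $6e\sqrt\kappa\rho\tau\le N$.
Then $|f-\widetilde f|\le4^{-N}$ at $|W_i'|$, and $E[\{f(|Z|)-\widetilde f(|Z|)\}^2]\le4^{-2N}$.

In particular $E[\widetilde f(|Z|)^2]\le4$, so that $\widetilde f(r)=\sum_{n\le N}e_n\ell_n(r^2)$ with $|e_n|\le2$ and $e_0=E[\widetilde f(|Z|)]$.
The proposition follows from (\ref{eqn:coef}) and $\av{P(W_i\ne W_i')}\le4\av{p_i}\le\Lambda\delta$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:est}}

Let $\Ec$ be the event that
$$
\av{|\uh_i-u_i|^2}\le m^{-2/5},\qquad\big\Vert\av{u_iu_i^\top-D_i}-\Psi\big\Vert_F\le m^{-1/5},\qquad|V-V_P|\le1/2 .
$$
The stacked vector of the $u_i-\uh_i$ is the projection of the stacked vector of the $u_i$ on the column space of $X$.
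Hence the first quantity has mean at most $2\kappa s/m$.
Since $E|u_i|^4\le Ck^2$, the other two have mean squares at most $Ck^2/m$.
Markov's inequality and (H2) give $P(\Ec^c)\le C\delta$.

Under normality, the first quantity is stochastically at most $2\kappa\chi_s^2/m$.
For the other two, apply Bernstein's inequality to each matrix entry at the level $m^{-1/5}/k$, and to $V$, whose summands have sub-exponential norm at most $Ck$.
The three conditions then fail with probabilities at most $C\exp(-cm^{3/5})$, $2k^2\exp(-cm^{4/15})$ and $2\exp(-cm/k^2)$.
This proves (1).

\medskip
On $\Ec$, we have $\Vert\av{u_iu_i^\top}\Vert\le C$, and hence $\Vert\av{u_i(\uh_i-u_i)^\top}\Vert_F\le Cm^{-1/5}$.
Projection on a convex set is a contraction, so that
$$
\Vert\Psih-\Psi^*\Vert_F\le\Vert\Psih_0-\Psi\Vert_F\le Cm^{-1/5}.
$$
The matrices $A_i$ and $B_i$ are $C$-Lipschitz functions on $\Omega$ in the operator norm.
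Therefore $|\widehat V-V|\le Ckm^{-1/5}\le1/2$, which proves (2).
By (\ref{eqn:What}),
$$
\av{E[|\widehat W_i-W_i|1_\Ec]}\le C\sqrt k\,m^{-1/5}\le Cm^{-7/60},
$$
and (3) follows from Markov's inequality.

\medskip
Each summand inside the moduli in (\ref{eqn:Delta}) is bounded by $\Lambda$, and is $\Lambda$-Lipschitz in $(u_i,\Psi^*)$.
Put $\Delta'=\Delta+\Vert\Psi-\Psi^*\Vert_F$.
Then $|\widehat\Delta-\Delta'|\le\Lambda m^{-1/5}\le\delta/4$ on $\Ec$.
By independence and Fubini's theorem, $E|\Delta'-\Delta_P|\le\Lambda m^{-1/2}$.
Markov's inequality proves (4).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

For $m<m_0$, the direct region is honest by Markov's inequality, and its relative volume is bounded because $k$ is bounded.
We may therefore assume that $m$ is large.

\medskip
For part (1), suppose first that $k\le c_1L$ and $\Delta_P\le2\delta$.
For $r_\al\le r\le r_\al+1$, let $f(x)=P(|x-J|\le r)$.
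This function is even, takes values in $[0,1]$, and has Fourier transform supported in $[-\tau,\tau]$.
Bernstein's inequality for such functions gives $\sup|f^{(j)}|\le\tau^j$.
Also $P(J\ne J^\circ)\le48k/\tau^2\le Ck/L$.
By Proposition \ref{prp:stab},
\begin{align*}
\av{P(|W_i|\le r+J^\circ)}&\ge\av{E[f(|W_i|)]}-Ck/L\ \ge\ E[f(|Z|)]-Ck/L\\
&\ge P(|Z|\le r+J^\circ)-Ck/L\ \ge\ 1-\al+c(r-r_\al)-Ck/L .
\end{align*}
The last step uses Taylor's formula, $E[J^\circ]=0$ and Lemma \ref{lem:chi} (3).
Choose $C_1$ so that the right side is at least $1-\al+k/L$ at $r=r_\al+C_1k/L$.
Then decrease $c_1$ so that $C_1c_1\le1$.
By Lemma \ref{lem:chi} (1), $\widehat r_1\le r_\al+2\le\widehat r_2$, and hence $\widehat r\ge\widehat r_1$.
By Lemma \ref{lem:est} (3), the average coverage probability is at least $1-\al+k/L-C\delta\ge1-\al$.

Suppose next that $k>c_1L$ or $\Delta_P>2\delta$.
By Lemma \ref{lem:est}, $\widehat r=\widehat r_2\ge2+\sqrt{q_P}$ with probability at least $1-C\delta$.
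Lemmas \ref{lem:shell} and \ref{lem:est} (3) show that the average coverage probability is at least $1-\al/2-C\delta\ge1-\al$.

\medskip
Under the hypothesis of part (3), $\Var(|\Xi u_i|^2)\le(2K'+4\kappa^2)k$ for $\Vert\Xi\Vert\le1$.
Since $\Psi^*=\Psi$, this gives $V_P\le C'\sqrt k$.
Hence $\widehat r\le\widehat r_2\le\sqrt k+C'$ on $\Ec$, after enlarging $C'$.
This proves (3), because $\sqrt k<r_\al$.

\medskip
For part (2), let $P\in\Pc_N$.
The ratio
$$
{\vol(\widehat{CR}_i)\over\vol(CR_i^B)}=\Big({\widehat r\over r_\al}\Big)^k\Big({\det\widehat H_i\over\det H_i}\Big)^{1/2}
$$
never exceeds $C^k$.
Thus $\Ec^c$ contributes at most $C^k\exp(-m^{1/4})=o(1/L)$ to its expectation.
On $\Ec$, the second factor is at most $\exp(C\sqrt k\,m^{-1/5})$.
The hypothesis of (3) holds with $K'=2\kappa^2$, so that $(\widehat r_2/r_\al)^k\le e^{C\sqrt k}$ on $\Ec$.
This proves (2) when $k>c_1L$.

Let $k\le c_1L$.
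Then $P(|u_i|>\rho)\le2^{k/2}e^{-\rho^2/8\kappa}\le m^{-2}$, and the Cauchy-Schwarz inequality gives $\Delta_P\le\Lambda/m\le\delta/2$.
By Lemma \ref{lem:est} (4), $\widehat r_2$ is used with probability at most $C\delta$.
On $\Ec$, this case contributes at most $C\delta e^{C\sqrt L}=o(1/L)$.
Finally,
$$
E[(\widehat r_1/r_\al)^k]\le e^{\sqrt k(C_1k+1)/L}E[e^{\sqrt kJ^\circ}]\le e^{\sqrt k(C_1k+1)/L}(1+kE[J^2])\le e^{Ck^{3/2}/L},
$$
which completes the proof.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:BM}}

The martingale $|\mathbb B(r)|^2-nr$ equals $n(1-\sigma)$ at time $\sigma$, and its quadratic variation there is at most $4n\sigma$.
Hence $E[\sigma]=1$, and $E[\exp\{an(1-\sigma)-2a^2n\sigma\}]\le1$ for all real $a$.
Taking $a=x/4$ and $a=-x/\{4(1+x)\}$, we obtain
\begin{equation}
P(|\sigma-1|\ge x)\le2\exp\Big\{-{nx^2\over8(1+x)}\Big\},\qquad x>0.
\label{eqn:tail}
\end{equation}
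In particular, $P(\sigma>2)$, $1-\bar\sigma$ and $\Var(\sigma)-\Var(\sigma^\circ)$ are $O(e^{-cn})$.

\medskip
We have $U+\sqrt2\,Y=U+(2+\bar\sigma-\sigma^\circ)^{1/2}Z$.
By the strong Markov property, this vector can be coupled to agree with the first $k$ coordinates of $\mathbb B(2+\bar\sigma)$ on $\{\sigma\le2\}$.
The distance between $\Nc_k(0,(2+\bar\sigma)I)$ and $\Nc_k(0,3I)$ is at most $C\sqrt k(1-\bar\sigma)$.
This proves (1).

\medskip
The two identities in (2) follow from $E[(U^\top\Xi U)^2]=ng(\Xi)/(n+2)$ and $E[(Y^\top\Xi Y)^2]=E[S^2]g(\Xi)$.
Next, stop the martingale $\mathbb B_1(r)^4-6r\mathbb B_1(r)^2+3r^2$ at $\sigma$.
Since $\sigma$ and $\mathbb B(\sigma)$ are independent, $3n/(n+2)-6+3E[\sigma^2]=0$.
Thus $\Var(\sigma)=2/(n+2)$, which completes (2).

\medskip
For (3), put $q=|x|^2$.
The Lebesgue density of $U$ is proportional to $(1-q/n)_+^{(n-k-2)/2}$; see Diaconis and Freedman (1987).
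Hence $\lambda_U$ is proportional to $e^{-\xi}$, where
$$
\xi(q)=\int_{k+2}^q{r-k-2\over2(n-r)}dr\ge0\quad(q<n),\qquad\xi(q)=\infty\quad(q\ge n).
$$
Put $\xi_0=(q-k-2)^2/(4n)$.
For $q\le n/2$, we have $\xi\le2\xi_0$ and $|\xi-\xi_0|\le2\xi_0(q+k+2)/n$.
For $q>n/2$, we have $\xi_0\ge1$.
In both cases,
$$
|e^{-\xi}-1+\xi_0|\le2\xi_0^2+2\xi_0(q+k+2)/n .
$$
Under $q\sim\chi_k^2$, the right side has $L^2$ norm $O(\eta^2)$, and $\xi_0$ has $L^2$ norm $O(\eta)$.
The normalizing constant is therefore $1+O(\eta)$, and the claim for $\lambda_U$ follows.

For $|b|<1$, (\ref{eqn:Lag}) shows that the density of $\Nc_k(0,(1+b)I)$ with respect to $\Nc_k(0,I)$ has the expansion $\sum_jb^j\{(k/2)_j/j!\}^{1/2}\ell_j(q)$.
Take $b=S-1$, which satisfies $|b|\le3/4$, $E[b]=0$ and $E[b^2]\le C/n$.
The coefficients of $\ell_1$ and $\ell_2$ in $\lambda_Y$ are then $0$ and $O(\eta)$.
Let $b'$ be an independent copy of $b$.
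The squared norm of the remaining terms is
$$
E\Big[\sum_{j\ge3}{(k/2)_j\over j!}(bb')^j\Big]\le Ck^3E\big[|bb'|^3e^{k|bb'|}\big]\le Ck^3\big(E[|b|^3e^{kb^2/2}]\big)^2\le C\eta^3 .
$$
Here we used Taylor's formula for $(1-x)^{-k/2}$, and the bound $P(|b|\ge x)\le Ce^{-cnx^2}$ given by (\ref{eqn:tail}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

Let $n=\lceil C_2(k+L)\rceil$, $\eta=k/n$ and $\nu=1/(4\kappa)$.
The large constant $C_2$ is chosen last, and the other constants below do not depend on it until the final step.
If $2\Psi\le D_i$ for all $i$, define $P_1$ by
$$
v_i=\sqrt{2\nu}\,Y_i+\Nc_k(0,\Psi-2\nu I),\qquad\ep_i=\sqrt\nu\,U_i+\Nc_k(0,D_i-\nu I).
$$
If $2D_i\le\Psi$ for all $i$, define it by
$$
v_i=\sqrt\nu\,U_i+\Nc_k(0,\Psi-\nu I),\qquad\ep_i=\sqrt{2\nu}\,Y_i+\Nc_k(0,D_i-2\nu I).
$$
Here $(U_i,Y_i)$ are copies of $(U,Y)$, and all the summands are independent.
The covariance matrices are $\Psi$ and $D_i$.
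By Lemma \ref{lem:BM} (2), the fourth moments of projections are at most $3\kappa^2+3\nu^2\le K$, so that $P_1\in\Pc$.
By Lemma \ref{lem:BM} (1), the distributions of the data are within $Cme^{-cn}$, which proves part (1) for large $C_2$.

\medskip
We realize $P_0$ in the same way, with $U_i$ and $Y_i$ standard normal.
The likelihood ratio for the latent variables of area $i$ is $\lambda_i=\lambda_U(U_i)\lambda_Y(Y_i)$.
By Lemma \ref{lem:BM} (3) and independence, $\lambda_i$ is within $C\eta$ of $1$ in $L^2(P_0)$, and within $C\eta^{3/2}$ of a polynomial of degree at most four.

\medskip
We first evaluate the distribution of $Q_i=|W_i|^2$ under $P_1$.
Of the two matrices $A_i^\top A_i$ and $B_i^\top B_i$, let $\Xi_i^+$ be the one acting on the component which contains $Y_i$, and let $\Xi_i^-$ be the other.
By (\ref{eqn:AB}) and the hypothesis, $\Xi_i^+-\Xi_i^-\ge(2\kappa)^{-1}I$, so that $g(\Xi_i^+)-g(\Xi_i^-)\ge k^2/(4\kappa^2)$.
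We have $E_1[Q_i]=k$, and additivity of fourth cumulants gives
\begin{equation}
\Var_1(Q_i)-2k=\nu^2\Big\{\Var(\sigma^\circ)g(\Xi_i^+)-{2\over n+2}g(\Xi_i^-)\Big\}\ge c\,{k^2\over n}.
\label{eqn:var}
\end{equation}
Under $P_0$, the vector $W_i$ is standard normal and linear in the latent normal variables.
Hence the conditional expectation given $Q_i$ of a quartic polynomial in these variables is a quadratic polynomial in $Q_i$.
Since $E_1[\ell_1(Q_i)]=0$, it follows that
$$
E_0[\lambda_i\mid Q_i]=1+E_1[\ell_2(Q_i)]\,\ell_2(Q_i)+O(\eta^{3/2})\quad\text{in }L^2(P_0).
$$
Now $\ell_2(q)=\{q^2-2(k+2)q+k(k+2)\}/\{8k(k+2)\}^{1/2}$.
Its numerator times $f_k(q)$ is the derivative of $-2q(q-k-2)f_k(q)$.
Therefore
$$
P_1(Q_i\le x)=P(\chi_k^2\le x)-{\Var_1(Q_i)-2k\over4k(k+2)}\,x(x-k-2)f_k(x)+O(\eta^{3/2}).
$$
By (\ref{eqn:var}) and Lemma \ref{lem:chi} (2), there are $c_3,c_4>0$ such that, at $x=r_\al^2+c_4\sqrt k\,\eta$,
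\begin{equation}
P_1(Q_i\le x)\le1-\al-c_3\eta+C\eta^{3/2}.
\label{eqn:under}
\end{equation}

\medskip
We next pass to arbitrary regions, by the Neyman-Pearson argument of Pratt (1961).
Let $\phi_i=1\{\theta_i\in CR_i\}$ and $\xi_i=e^{(Q_i-x)/2}$.
Under $P_0$, the posterior density of $\theta_i$ is a constant multiple of $e^{-Q_i/2}$.
Hence $E_0[\vol(CR_i)]$ is proportional to $E_0[\xi_i\phi_i]$, and
\begin{equation}
\RV(CR,P_0)=\Big({x\over r_\al^2}\Big)^{k/2}{\av{E_0[\xi_i\phi_i]}\over\av{E_0[\xi_i1\{Q_i\le x\}]}}.
\label{eqn:Pratt}
\end{equation}
Considering the cases $\xi_i\le1$ and $\xi_i>1$, we see that
$$
(\lambda_i-\xi_i)(\phi_i-1\{Q_i\le x\})\le|\lambda_i-1|\,1\{|\xi_i-1|\le|\lambda_i-1|\}.
$$
By Lemma \ref{lem:chi} (2) and Chebyshev's inequality, the last event has probability at most
$$
P_0(|\xi_i-1|\le\eta^{2/3})+P_0(|\lambda_i-1|>\eta^{2/3})\le C\eta^{2/3}.
$$
By the Cauchy-Schwarz inequality, the right side of the pointwise bound has expectation at most $C\eta^{4/3}$.

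Suppose that $\RV(CR,P_0)\le(x/r_\al^2)^{k/2}$.
Then (\ref{eqn:Pratt}) gives $\av{E_0[\xi_i(\phi_i-1\{Q_i\le x\})]}\le0$, and so
$$
\av{E_0[\lambda_i\phi_i]}\le\av{P_1(Q_i\le x)}+C\eta^{4/3}.
$$
The expectation $E_0[\lambda_i\phi_i]$ is the coverage probability when area $i$ follows $P_1$ and the other areas follow $P_0$.
Those areas enter only through their data, so it differs from $P_1(\theta_i\in CR_i)$ by at most $Cme^{-cn}$.
By (\ref{eqn:under}),
$$
\av{P_1(\theta_i\in CR_i)}\le1-\al-c_3\eta+C\eta^{4/3}+Cme^{-cn}\le1-\al-c_3\eta/2
$$
for large $C_2$, because $1/n\le\eta\le1/C_2$ and $m\le e^{n/C_2}$.
Finally, $(k/2)\log(x/r_\al^2)\ge c\sqrt k\,\eta$, and $\eta$ is of order $k/(k+L)$.
This proves part (2).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:general}}

Constants may now depend on $k$.
We write $\mu=G*F$.

\medskip
For part (1), define $\phi(v,u)=\av{P(X_i\beta+v\in CR_i\mid u_i=u)}$, where the other $u_j$'s are independent with distribution $\mu$.
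The average expected volume of $CR$ is $\vol_\mu(\phi)$.
Under any $(G',F')\in\Kc(\mu)$, its average coverage probability is ${\rm cp}(\phi;G',F')$.
The claim follows from honesty.

\medskip
For part (2), take rules $\phi_1,\phi_2,\ldots$ such that $\phi_j$ is $j$-Lipschitz and supported in the ball of radius $j$.
Choose them so that every continuous rule with compact support is a uniform limit of members with supports in a common compact set.
Let $d$ be the bounded Lipschitz metric, and let $\widehat\mu$ be the empirical distribution of the $\uh_i$'s.
Call $j\le L$ {\it admissible} if
$$
{\rm cp}(\phi_j;G',F')\ge1-\al+1/L\quad\text{for all }(G',F')\in\Kc\text{ with }d(G'*F',\widehat\mu)<1/L .
$$
This is a closed, hence measurable, condition on $\widehat\mu$.
Let $\widehat\jmath$ be the first admissible index minimizing $\vol_{\widehat\mu}(\phi_j)$.
With an independent $\xi$ uniform on $(0,1)$, put
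$$
CR_i=\{\theta:\phi_{\widehat\jmath}(\theta-X_i\widehat\beta,\uh_i)>\xi\}.
$$
If no index is admissible, use the direct region with critical value $kL^2$.
For small $m$, use the direct region with critical value $k/\al$.

\medskip
We check honesty.
For $P\in\Pc$, let $\bar F=\av{F_i}$, so that $(G,\bar F)\in\Kc$.
We have $E\av{|\uh_i-u_i|}\le Cm^{-1/4}$.
Dividing $[-R,R]^k$ into cubes of side $1/R$ gives
$$
E[d(\widehat\mu,G*\bar F)]\le C(R^{-1}+R^km^{-1/2}+m^{-1/4}).
$$
With $R=\lceil m^{1/(2k+2)}\rceil$, it follows that $d(\widehat\mu,G*\bar F)<1/L$ with probability $1-O(m^{-c})$, uniformly in $P$.
Since $\theta_i-X_i\widehat\beta=v_i+\uh_i-u_i$, independence and the Lipschitz bounds give
$$
E\Big[\max_{j\le L}\Big|\av{\phi_j(\theta_i-X_i\widehat\beta,\uh_i)}-{\rm cp}(\phi_j;G,\bar F)\Big|\Big]\le CLm^{-1/4}.
$$
The direct region with critical value $kL^2$ misses $\theta_i$ with probability at most $L^{-2}$.
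Thus the average coverage probability is at least $1-\al+L^{-1}-L^{-2}-O(m^{-c})$, which exceeds $1-\al$ for large $m$.

\medskip
We next evaluate the volume.
Fix $\epsilon>0$.
Mix a nearly optimal rule with a small proportion of the direct rule with critical value $2k/\al$.
This gives a rule with volume below $\Vc(\mu)+\epsilon$, whose coverage on $\Kc(\mu)$ is at least $1-\al+3\gamma$ for some $\gamma>0$.
Let $\Phi$ be the convex set of continuous, compactly supported rules with volume below $\Vc(\mu)+\epsilon$.

Let $\pi$ be a probability measure on $\Kc(\mu)$.
Continuous functions with compact support are dense in $L^1$ of the sum of $dv\,\mu(du)$ and the $\pi$-mixture of the distributions of $(v,v+\ep)$.
Hence $\sup_{\phi\in\Phi}\int{\rm cp}(\phi;\cdot)\,d\pi\ge1-\al+3\gamma$.
The set of such $\pi$ is compact and convex, and the integral is affine and continuous in each argument.
By the minimax theorem (Sion, 1958), some $\phi\in\Phi$ has coverage above $1-\al+2\gamma$ throughout $\Kc(\mu)$.
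By uniform approximation, we may take $\phi=\phi_j$ for some $j$.

By compactness of $\Kc$, for large $m$ this rule has coverage at least $1-\al+\gamma$ at all pairs with $d(G'*F',\mu)\le2/L$.
So $j$ is admissible with probability $1-O(m^{-c})$.
The volume of $CR_i$ is always $O(L^k)$, and $E[\vol_{\widehat\mu}(\phi_j)]\to\vol_\mu(\phi_j)$.
Hence $\limsup\av{E[\vol(CR_i)]}\le\Vc(\mu)+\epsilon$.
Together with (1), this proves (2).

\medskip
For part (3), the assertion on normal pairs is Cram\'er's theorem, since the means and the covariance matrix of $F$ are fixed.
By compactness, the diameter of $\Kc(G*F)$ is upper semicontinuous in $(G,F)$.
Its zero set is therefore a $G_\delta$ set, and it remains to prove density.

Given a pair in $\Kc$, mix it with a small proportion of $(\Nc_k(0,\kappa^{-1}I),\Nc_k(0,D))$.
This makes the bounds on the fourth moments and on $\Psi$ strict.
We can then approximate it within $\Kc$ by a pair $(G,F)$ with finite supports $\{a_0,\ldots,a_p\}$ and $\{b_0,\ldots,b_q\}$, such that $\Psi\notin\{0,D\}$ and the $p+q$ vectors $a_j-a_0$, $b_j-b_0$ $(j\ge1)$ are linearly independent over the rationals.
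Indeed, first discretize and perturb $F$, keeping its moments up to order four close, and restore its mean and covariance matrix by an affine map near the identity.
Then discretize $G$ in the same way, choose its atoms outside a null set, and center it.

Suppose that $(G',F')\in\Kc(G*F)$.
Then $G'$ and $F'$ have finite supports which, after translation, lie in the group generated by the above vectors.
Identify this group with $\mathbb Z^{p+q}$.
Up to a monomial, the generating function of $G*F$ is the product of two polynomials of degree one with nonzero constant terms.
Both are irreducible in the ring of Laurent polynomials.
By unique factorization, $F'$ is a translate of a point mass, $G$, $F$ or $G*F$.
Only $F$ has covariance matrix $D$.
Since the means are zero, $F'=F$ and $G'=G$.
\hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{r1} Armstrong, T.B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. {\it Econometrica}, {\bf 90}.
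\bibitem{r2} Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. {\it J. Amer. Statist. Assoc.}, {\bf 89}.
\bibitem{r3} Bobkov, S.G., Chistyakov, G.P. and G\"otze, F. (2015). Stability of Cramer's characterization of normal laws in information distances. arXiv:1512.03571.
\bibitem{r4} Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.}, {\bf 36}.
\bibitem{r5} Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
\bibitem{r6} Chen, Y., Hirose, M.Y. and Lahiri, P. (2024). Impact of existence and nonexistence of pivot on the coverage of empirical best linear prediction intervals for small areas. arXiv:2410.11238.
\bibitem{r7} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.}, {\bf 41}.
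\bibitem{r8} Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 23}.
\bibitem{r9} Diao, L., Smith, D.D., Datta, G.S., Maiti, T. and Opsomer, J.D. (2014). Accurate confidence interval estimation of small area parameters under the Fay-Herriot model. {\it Scand. J. Statist.}, {\bf 41}.
\bibitem{r10} Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, {\bf 74}.
\bibitem{r11} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Ann. Statist.}, {\bf 50}.
\bibitem{r12} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\it J. Amer. Statist. Assoc.}, {\bf 117}.
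\bibitem{r13} Ito, T. and Kubokawa, T. (2018). Corrected empirical Bayes confidence region in a multivariate Fay-Herriot model. arXiv:1804.10032.
\bibitem{r14} Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
\bibitem{r15} Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. Amer. Math. Soc.
\bibitem{r16} Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. {\it J. Multivariate Anal.}, {\bf 65}.
\bibitem{r17} Linnik, Yu.V. and Ostrovskii, I.V. (1977). {\it Decomposition of Random Variables and Vectors}. Amer. Math. Soc.
\bibitem{r18} Morris, C.N. (1983). Parametric empirical Bayes inference: theory and applications. {\it J. Amer. Statist. Assoc.}, {\bf 78}.
\bibitem{r19} Parthasarathy, K.R., Ranga Rao, R. and Varadhan, S.R.S. (1962). On the category of indecomposable distributions on topological groups. {\it Trans. Amer. Math. Soc.}, {\bf 102}.
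\bibitem{r20} Pratt, J.W. (1961). Length of confidence intervals. {\it J. Amer. Statist. Assoc.}, {\bf 56}.
\bibitem{r21} Rudin, W. (1980). {\it Function Theory in the Unit Ball of $\CC^n$}. Springer.
\bibitem{r22} Sapogov, N.A. (1951). The stability problem for a theorem of Cram\'er. {\it Izv. Akad. Nauk SSSR Ser. Mat.}, {\bf 15}.
\bibitem{r23} Sion, M. (1958). On general minimax theorems. {\it Pacific J. Math.}, {\bf 8}.
\bibitem{r24} Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.
\bibitem{r25} Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.}, {\bf 42}.
\end{thebibliography}

\end{document}
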